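# Convergence Rate of a Multiplicative Schwarz Method at Positive Temperature: Multigrid Monte Carlo for Two-Dimensional Obstacle Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** If each subspace minimization in the multilevel multiplicative Schwarz method is replaced by a draw from the conditional Gibbs measure, one obtains the multigrid Monte Carlo V-cycle. We prove a global convergence estimate for this cycle under hard constraints. The setting is a uniformly refined piecewise linear finite element space with $N$ unknowns on a plane polygon, and a local $C^2$ energy whose Hessian is comparable to the Dirichlet form. The nodal directions are visited in a fixed multicolor order, from coarse to fine. For every $\delta\in(0,1/2]$, the relative entropy decays geometrically, up to an additive error $\delta$, with factor $1-c/((\log N)^{14}\log(N/\delta))$ per cycle. The constant $c$ is independent of the nodal obstacles, the load, and the temperature. In particular, the cycle mixes in polylogarithmically many steps without a warm start.

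**Key words.** multiplicative Schwarz method, obstacle problems, multigrid Monte Carlo, relative entropy, optimal transport

**AMS subject classifications.** 65N55, 65C05, 65K15, 60J22

## 1. Introduction

Subspace correction serves two purposes. One is to minimize a convex energy $F$ over a convex set $K$. The other is to sample the Gibbs measure $\pi\propto e^{-F/T}\mathbf 1_K$ at a temperature $T>0$. When $K$ is defined by obstacles, $\pi$ describes a membrane fluctuating between walls, or a Bayesian posterior with pointwise bounds. For both purposes, single-node relaxation slows down as the mesh is refined, and coarse corrections are the natural remedy. For both, a single node in contact with an obstacle can block a coarse correction.

For minimization this difficulty is well understood. Badea, Tai, and Wang [5] proved linear convergence of the sequential method under a decomposition condition that follows the intermediate iterates. They verified it for one and two levels with Tai's nonlinear interpolation [18], and left the multigrid case open. Badea [3, 4] obtained multilevel rates that are polylogarithmic in two dimensions. Park [15] recently determined the sharp mesh dependence for quadratic energies.

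Our objective is to prove that, in two dimensions, the sequential multigrid method retains a polylogarithmic rate at every temperature. Take $N$ piecewise linear unknowns on a uniformly refined mesh, arbitrary nodal obstacles, and a local $C^2$ energy whose Hessian is comparable to the Dirichlet form. Let $u^n$ be the random iterate after $n$ coarse-to-fine multicolor cycles, and let $H$ denote relative entropy with respect to $\pi$. Theorem 4.5 states that

$$
H(u^n)\le\Big(1-\frac{c}{(\log N)^{14}\log(N/\delta)}\Big)^nH(u^0)+\delta,\qquad 0<\delta\le\tfrac12 .
$$

Since $TH$ is the excess free energy, this is the counterpart of the energy estimate in [5, Theorem 3.1].

The related work on sampling is as follows. Multigrid Monte Carlo is due to Goodman and Sokal [9]. Their analysis of the free field, and the grid-independent theory of Kazashi, Müller, and Scheichl [11], use the linearity of the iteration for Gaussian targets. Obstacles destroy that linearity. Single-node dynamics needs on the order of $N\log N$ sweeps even for the free field [8]. Ascolani, Lavenant, and Zanella [2] proved entropy contraction for log-concave targets by viewing the Gibbs sampler as coordinate descent on measures. Their blocks are nonoverlapping and are chosen at random, and the condition number governing their rate is of order $N$ here. Conductance bounds for systematic coordinate scans appear in [10].

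To our knowledge, no polylogarithmic mixing bound for the fixed-order V-cycle with obstacles was available, even for quadratic $F$. A spectral gap would not supply one, because the initial $\chi^2$-divergence is typically exponential in $N$. An entropy estimate for random ordering would not supply one directly either, because relative entropy has no triangle inequality.

The proof starts from the transport argument for logarithmic Sobolev inequalities [7, 14] and splits the displacement from the iterate to equilibrium into two parts. The large part carries little information and is treated by a rounded form of the condition in [5]. The bounded part is treated by deforming the whole path of a cycle in two opposite directions. Such deformations, slowed near hard constraints, were used for Mermin–Wagner theorems by Richthammer [17] and by Miłoś and Peled [13]. We pay for the slowing with a Hardy inequality and an estimate showing that contact statistics persist during a cycle.

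Section 2 describes the algorithm, and section 3 states an abstract convergence theorem. Section 4 verifies its assumptions for obstacle problems. Section 5 gives examples, and section 6 proves the abstract theorem.

## 2. Algorithm description

Let $\mathcal N$ be a set of $N$ nodes and $V=\mathbb R^{\mathcal N}$. We write $|\cdot|$, $|\cdot|_\infty$, and $|\cdot|_{HS}$ for the Euclidean, maximum, and Hilbert–Schmidt norms. Let $\|\cdot\|$ be a second inner product norm on $V$, and set

$$
K=\{v:\alpha_x\le v_x\le\beta_x\ \ \forall x\in\mathcal N\},\qquad -\infty\le\alpha_x<\beta_x\le\infty .
$$

Suppose that $F\in C^2(V)$ satisfies, for some $\kappa>0$ and $L\ge1$,

$$
\kappa\|w\|^2\le F''(v)(w,w)\le L\kappa\|w\|^2\qquad\forall v,w\in V. \tag{2.1}
$$

Let $u$ be the minimizer of $F$ over $K$, and let $\pi$ be the probability measure with density proportional to $e^{-F/T}\mathbf 1_K$. Given a decomposition $V=V_1+\dots+V_m$, the sequential method of [5] and its version at temperature $T$ are as follows.

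**Algorithm 1.** Set $X_0=u^n$. For $i=1,\dots,m$, let $X_i$ minimize $F$ over $K\cap(X_{i-1}+V_i)$. Set $u^{n+1}=X_m$.

**Algorithm 2.** Set $X_0=u^n$. For $i=1,\dots,m$, draw $X_i$ from the density proportional to $e^{-F/T}$ on $K\cap(X_{i-1}+V_i)$. Set $u^{n+1}=X_m$.

Multiplying the unknowns and obstacles by $(\kappa/T)^{1/2}$ turns $F/T$ into a function $U$ satisfying (2.1) with $\kappa=1$. This leaves relative entropies unchanged, and all proofs use this normalization.

For a random vector $Y$, write $H(Y)=\mathrm{KL}(\operatorname{law}Y\,|\,\pi)$. If $H(Y)<\infty$, then $Y$ has finite second moments. For $K$-valued $Y$ with finite second moments,

$$
H(Y)=\mathbb E\,U(Y)-\mathsf h(Y)+\text{const}, \tag{2.2}
$$

where $\mathsf h$ is differential entropy.

By the chain rule, $H(X_i)$ is the relative entropy of the coset $X_{i-1}+V_i$. Hence no random correction from $V_i$ can decrease $H(X_i)$. Moreover,

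$$
\Delta_i:=H(X_{i-1})-H(X_i)=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(X_{i-1}\mid\text{coset})\ \big|\ \pi(\cdot\mid\text{coset})\big). \tag{2.3}
$$

We put $\Delta=\sum_i\Delta_i$. We shall also use the entropy inequality

$$
\mathbb E_\mu g\le \mathrm{KL}(\mu|\nu)+\log\mathbb E_\nu e^g. \tag{2.4}
$$

## 3. An abstract convergence theory

Choose a basis $\{\phi_a\}_{a\in\mathcal A_i}$ of each $V_i$, and let $\mathcal A$ be the disjoint union of the index sets. For $t\in\mathbb R^{\mathcal A}$, write $t^i=\sum_{a\in\mathcal A_i}t_a\phi_a$. Suppose that, for some $C_0\ge1$,

$$
\|v\|^2\le C_0|v|^2,\qquad \|t^i\|^2\le C_0\sum_{a\in\mathcal A_i}t_a^2. \tag{3.1}
$$

A *path* is a pair $(y,t)\in V\times\mathbb R^{\mathcal A}$, with states $X_i=y-\sum_{k>i}t^k$ for $0\le i\le m$. It is *admissible* if all its states lie in $K$. Let $K_i\supset K$ be the box that retains only the constraints at nodes where some element of $V_i$ is nonzero.

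The first assumption is a rounded version of [5, Assumption 1].

**Assumption 1.** There is $C_1\ge1$ with the following property. For every $M\ge1$, every $v\in K$, and every admissible path, there is $z\in M\mathbb Z^{\mathcal A}$, depending measurably on $v$ and the path, such that, with $r=\sum_i z^i$,

- (a) $v-r\in K$, and $X_i+z^i\in K$ for $1\le i\le m$;
- (b) $|v-X_m-r|_\infty\le mM$;
- (c) $|z|^2\le C_1\sum_{i=0}^m\|v-X_i\|^2$.

The second assumption provides weights that measure contact.

**Assumption 2.** There are Borel functions $w_x:K\to[0,1]$ and a map $q:K\to V$, $C_0$-Lipschitz in the Euclidean norm, with $|q_x|\le2w_x$. At almost every $y\in K$, one has $|\nabla q_x|\le C_0w_x$ and

$$
\sum_x(q_x\partial_xU-\partial_xq_x)\eta_x^2\ge W(y,\eta)-C_0\|\eta\|^2\quad\forall\eta\in V,
\qquad W(y,\eta):=\sum_xw_x(y)\eta_x^2. \tag{3.2}
$$

The third assumption says that a small change of the endpoint can be distributed along the path.

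**Assumption 3.** There are $C_2\ge1$ and a Borel function $R(y,t,\eta)\ge0$ with the following properties.

(a) Let $y\in K$ and $|\zeta_x|\le|\eta_x|\le1/C_2$ for all $x$. There is a map $c:\mathbb R^{\mathcal A}\to\mathbb R^{\mathcal A}$, $\frac12$-Lipschitz in the maximum norm, such that for almost every $t$ with $(y,t)$ admissible, $c=c(t)$ satisfies

$$
\sum_ic^i=\zeta,\qquad X_{i-1}\pm\sum_{k<i}c^k\in K_i\quad(1\le i\le m),\qquad
m^2|c|^2+|\nabla c|_{HS}^2\le C_2\|\zeta\|^2+R(y,t,\eta).
$$

(b) Let $(Y,t)$ be the random path of a cycle of Algorithm 2 with $H(X_0)<\infty$. For every $\Lambda\ge1$ and every random vector $\eta$ with $|\eta|_\infty\le1/C_2$, arbitrarily coupled to the path,

$$
\mathbb E R(Y,t,\eta)\le C_2\mathbb E W(Y,\eta)+C_2^2\Lambda\,\mathbb E\|\eta\|^2+\Delta+|\mathcal A|e^{-\Lambda}.
$$

**Theorem 3.1.** *Suppose that (2.1), (3.1), and Assumptions 1–3 hold, and that $H(u^0)<\infty$. There is $C$, depending only on $L$ and $C_0$, such that for every $\Lambda\ge1$, Algorithm 2 satisfies*

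$$
H(u^{n+1})\le C^*\big(H(u^n)-H(u^{n+1})+|\mathcal A|e^{-\Lambda}\big),\qquad C^*=CC_1C_2^2m^3\Lambda. \tag{3.3}
$$

*Consequently,*

$$
H(u^n)\le\Big(1-\frac1{1+C^*}\Big)^nH(u^0)+C^*|\mathcal A|e^{-\Lambda}. \tag{3.4}
$$

The proof is given in section 6.

## 4. Application to obstacle problems

### 4.1. Finite element setting and technical tools

Let $\Omega\subset\mathbb R^2$ be a bounded connected polygonal domain with a conforming triangulation $\mathcal T_0$ that has an interior vertex. Obtain $\mathcal T_1,\dots,\mathcal T_J$, $J\ge1$, by repeatedly dividing each triangle into four congruent ones. Let $S_j\subset H_0^1(\Omega)$ be the piecewise linear space on $\mathcal T_j$. We take $V=S_J$, identified with its interior nodal values, and $\|v\|^2=\int_\Omega|\nabla v|^2$. Then $N$ is comparable to $4^J$.

Besides (2.1), we assume that the energy is *local*:

$$
F(v)=\sum_{\tau\in\mathcal T_J}F_\tau(v|_\tau). \tag{4.1}
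$$

The $\phi_a$ are the nodal basis functions of all the spaces $S_0,\dots,S_J$. Split each level into at most $m_0$ nonempty color classes, such that supports within a class have disjoint interiors. This is possible with $m_0$ depending only on $\mathcal T_0$. Number the classes $\mathcal A_1,\dots,\mathcal A_m$ by nondecreasing level. Algorithm 2 is then the V-cycle with one postsmoothing sweep.

In this section, constants depend only on $L$, $\mathcal T_0$, and $m_0$. Condition (3.1) holds. We also have $J+1\le m\le CJ$, $|v|^2\le C4^J\|v\|^2$, and $|t|^2\le C\sum_i\|t^i\|^2$.

For an index $a$ of level $j$, let $x_a$ be its vertex and $\mathcal N_a=\{x\in\mathcal N:\phi_a(x)>0\}$. Put $\omega_a=\operatorname{supp}\phi_a$ if $j\ge1$, and $\omega_a=\overline\Omega$ if $j=0$. The *parents* of $a$ are the indices $b$ of level $j-1$ with $\phi_b(x_a)>0$. For each parent, $x_b\in\omega_a$ and $\mathcal N_a\subset\mathcal N_b$. The parent weights $\phi_b(x_a)$ sum to at most one, and if their sum is less than one, then $\omega_a$ meets $\partial\Omega$. Let $\mathcal P_a$ consist of $a$ and its parents. Each index belongs to boundedly many of these sets.

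The discrete Sobolev inequality [6] gives $(\operatorname{osc}_Qv)^2\le CJ\int_Q|\nabla v|^2$ for $v\in V$ and every triangle $Q$ of any level. Hence, for each $j$,

$$
\sum_{Q\in\mathcal T_j}(\operatorname{osc}_Qv)^2+\sum_{a\text{ of level }j}(\operatorname{osc}_{\omega_a}v)^2\le CJ\|v\|^2. \tag{4.2}
$$

### 4.2. Large corrections

Apart from the rounding, the next construction is of the kind used in [3, 5, 15, 18].

**Lemma 4.1.** *Assumption 1 holds with $C_1=CJ$.*

*Proof.* We construct $r_j\in S_j$ successively, starting from $r_{-1}=0$. For $a\in\mathcal A_i$ of level $j$, put

$$
e_a=v-X_i,\qquad I_a=\big[\min_{\mathcal N_a}e_a,\ \max_{\mathcal N_a}e_a\big],\qquad \bar r_a=r_{j-1}(x_a).
$$

Let $\bar r_a+d_a$ be the point of $I_a$ nearest to $\bar r_a$, and define

$$
z_a=\operatorname{sgn}(d_a)\,M\big(\lfloor|d_a|/M\rfloor-j\big)_+,\qquad r_j=r_{j-1}+\sum_{a\text{ of level }j}z_a\phi_a .
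$$

Then $z_a$ lies between $0$ and $d_a$, and

$$
|z_a|\le(|d_a|-jM)_+,\qquad \operatorname{dist}(r_j(x_a),I_a)\le(j+1)M. \tag{4.3}
$$

We claim that $v_x-r_j(x_a)\in[\alpha_x,\beta_x]$ for $x\in\mathcal N_a$. The number $\bar r_a$ is a convex combination of zero and the values $r_{j-1}(x_b)$ at the parents. By induction, $v_x-\bar r_a\in[\alpha_x,\beta_x]$. If $d_a>0$, then

$$
0\le z_a\le d_a\le v_x-\bar r_a-X_i(x).
$$

Thus both $v_x-\bar r_a-z_a$ and $X_i(x)+z_a\phi_a(x)$ lie between the feasible values $X_i(x)$ and $v_x-\bar r_a$. The case $d_a<0$ is symmetric, and $d_a=0$ is immediate. This proves the claim. It also proves $X_i+z^i\in K$, since the sets $\mathcal N_a$ in a class are disjoint.

On level $J$, we have $\mathcal N_a=\{x_a\}$ and $X_i(x_a)=X_m(x_a)$. The claim and (4.3) therefore give (a) and (b), with $r=r_J$.

For a parent $b$ of $a$, (4.3) gives

$$
|r_{j-1}(x_b)-e_b(x_a)|\le jM+\operatorname{osc}_{\omega_b}e_b .
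$$

Only levels $j-1$ and $j$ are visited between the updates of $b$ and $a$, so $|e_b(x_a)-e_a(x_a)|\le\sum_{b'\in\mathcal P_a}|t_{b'}|$. If the parent weights sum to less than one, we also have $|e_a(x_a)|\le\operatorname{osc}_{\omega_a}e_a$. Since $|d_a|\le|\bar r_a-e_a(x_a)|$, it follows that

$$
|z_a|\le\sum_{b\in\mathcal P_a}\big(\operatorname{osc}_{\omega_b}e_b+|t_b|\big).
$$

Square and sum, apply (4.2) to each class, and use $|t|^2\le C\sum_i\|X_i-X_{i-1}\|^2$. This proves (c). ∎

### 4.3. Small corrections

Put $\ell=2J+2$. For $x\in\mathcal N$ and $v\in V$, let $p=\partial_xU(v)$, and define

$$
\sigma_-=\min\{1,(1-\ell(v_x-\alpha_x))_+\},\quad
\sigma_+=\min\{1,(1-\ell(\beta_x-v_x))_+\},\quad
\sigma_0=\min\{1,e^{(|p|-\ell)/2}\},
$$

$$
w_x=\max\{\sigma_-,\sigma_+,\sigma_0\}^2,\qquad
q_x=\ell^{-1}(\sigma_-^3-\sigma_+^3)+\operatorname{sgn}(p)(\sigma_0^2-e^{-\ell}).
$$

Thus a node has large weight when it is close to an obstacle or is subject to a large force.

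By (2.1) and (4.1), $p$ has derivatives bounded by $C$ and depends only on the values at $x$ and its neighbors. Hence $\sqrt{w_x}$ is $CJ$-Lipschitz in the maximum norm. For $v\in K$,

$$
1-w_x(v)\le2\ell\min\{v_x-\alpha_x,\ \beta_x-v_x\}. \tag{4.4}
$$

The next lemma uses the classical vector field method for Hardy inequalities.

**Lemma 4.2.** *Assumption 2 holds with $C_0=C$.*

*Proof.* Almost everywhere in $K$,

$$
\partial_xq_x=-3\sigma_-^2-3\sigma_+^2+\mathbf 1_{\{|p|<\ell\}}\sigma_0^2\,\partial_x^2U .
$$

The bounds $|q_x|\le2w_x$ and $|\nabla q_x|\le Cw_x$ follow from the definitions. Locality then gives the Lipschitz bound for $q$.

If $|p|\ge\ell$, then $pq_x-\partial_xq_x\ge|p|(1-e^{-\ell}-\ell^{-1})\ge1=w_x$. If $|p|<\ell$, then

$$
pq_x-\partial_xq_x\ge2\sigma_-^2+2\sigma_+^2+(|p|-C)e^{|p|-\ell}-\ell e^{-\ell}\ge w_x-C'\ell e^{-\ell}.
$$

Since $\ell e^{-\ell}\le C4^{-J}$ and $4^{-J}|\eta|^2\le C\|\eta\|^2$, we obtain (3.2). ∎

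Let $i_j$ be the number of classes on levels below $j$, so that $i_{J+1}=m$. For $b$ of level $j<J$, define

$$
g_b(v)=\max_{x\in\mathcal N_b}w_x(v),\qquad \bar g_b(y,t)=\max_{i_j\le k\le i_{j+2}}g_b(X_k).
$$

Set $\bar g_b=0$ on level $J$. With a sufficiently large constant $C'$, and then a sufficiently large $C''$, put

$$
R(y,t,\eta)=C'J^4\sum_b\bar g_b\,\eta(x_b)^2,\qquad C_2=C''J^5. \tag{4.5}
$$

**Lemma 4.3.** *Assumption 3(a) holds with (4.5).*

*Proof.* Put $\zeta_{-1}=0$ and

$$
\zeta_j=\sum_{b\text{ of level }j}(1-\bar g_b)\zeta(x_b)\phi_b,\qquad
c_a=(\zeta_j-\zeta_{j-1})(x_a)\quad\text{for $a$ of level $j$}.
$$

Then $\sum_ic^i=\zeta_J=\zeta$.

Let class $i$ have level $j$. The partial sum $\sum_{k<i}c^k$ belongs to $S_j$. It agrees with $\zeta_j$ at the level-$j$ vertices already visited and with $\zeta_{j-1}$ at the others. At a node $x$ constrained in $K_i$, its value is therefore a convex combination of zero and numbers $(1-\bar g_b)\zeta(x_b)$, where $x\in\mathcal N_b$ and $b$ has level $j-1$ or $j$. No index $b$ of level $J$ occurs, because for $j=J$ the node $x$ has not yet been visited. Each index that occurs satisfies $\bar g_b\ge w_x(X_{i-1})$. By (4.4) and $2\ell|\zeta|_\infty\le1$, both signs of the partial sum are feasible at $x$.

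Next,

$$
|c_a|\le\operatorname{osc}_{\omega_a}\zeta+\sum_{b\in\mathcal P_a}\bar g_b|\zeta(x_b)|.
$$

By (4.2), $|c|^2\le CJ^2\|\zeta\|^2+C\sum_b\bar g_b\eta(x_b)^2$.

Each state $X_k$ is $(J+1)$-Lipschitz in $t$ for the maximum norms, so $\sqrt{\bar g_b}$ is $CJ^2$-Lipschitz. Consequently $c$ has Lipschitz constant at most $CJ^2|\zeta|_\infty\le1/2$, and almost everywhere

$$
|\nabla c_a|\le CJ^2\sum_{b\in\mathcal P_a}\sqrt{\bar g_b}\,|\zeta(x_b)|.
$$

Squaring and summing finishes the proof. ∎

The quantity $R$ involves contact at intermediate states, whereas $W$ involves only the final state. The individual nodes in contact change during a cycle. We therefore compare contact counts over unions of triangles.

**Lemma 4.4.** *Assumption 3(b) holds with (4.5).*

*Proof.* Call $\overline\Omega$, the closed triangles of all levels, and the singletons of $\mathcal N$ *cells*. Arrange them in a tree with root $\overline\Omega$, attaching each singleton to one finest triangle containing it. There are at most $C|\mathcal A|$ cells, each with boundedly many children.

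Fix $j<J$. For a family $\mathcal Q$ of cells, let $n_{\mathcal Q}(v)$ be the sum of $g_b(v)$ over the indices $b$ of level $j$ with $x_b\in\bigcup\mathcal Q$.

Fix a step $l>i_j$ and condition on the coset $X_l+V_l$. By (4.1), the conditional Gibbs measure $\nu$ is a product measure in the coefficients indexed by $\mathcal A_l$. This class has level at least $j$, and $g_b$ depends only on values in $\operatorname{supp}\phi_b$. The variables $g_b$ can therefore be divided into $n_0\le C$ groups, each consisting of independent variables under $\nu$.

Let $g,g'$ be independent copies of a $[0,1]$-valued variable, and let $s=1/(3m)$. Convexity of the exponential gives

$$
\mathbb E e^{s(g-(1+1/m)g')}\le\exp\big((e^s+e^{-s(1+1/m)}-2)\mathbb Eg\big)\le1,
$$

because $e^s+e^{-s(1+1/m)}-2\le3s^2-s/m=0$. Put $\lambda=1/(3mn_0)$ and

$$
D_l=\max_{\mathcal Q}\Big\{n_{\mathcal Q}(X_{l-1})-(1+1/m)\,n_{\mathcal Q}(X_l)-\lambda^{-1}\Lambda|\mathcal Q|\Big\}\ge0,
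$$

where the empty family is allowed. Hölder's inequality over the groups yields

$$
\mathbb E_{\nu\otimes\nu}e^{\lambda D_l}\le\sum_{\mathcal Q}e^{-\Lambda|\mathcal Q|}\le\exp(C|\mathcal A|e^{-\Lambda}).
$$

Given the coset, $X_l$ has law $\nu$ and is independent of $X_{l-1}$. Thus (2.3) and (2.4) imply

$$
\mathbb ED_l\le CJ(\Delta_l+|\mathcal A|e^{-\Lambda}). \tag{4.6}
$$

Iterating the definition of $D_l$ and using $(1+1/m)^m\le3$, we obtain, simultaneously for all $\mathcal Q$ and $k\ge i_j$,

$$
n_{\mathcal Q}(X_k)\le3n_{\mathcal Q}(Y)+CJ^2\Lambda|\mathcal Q|+3\sum_{l>i_j}D_l. \tag{4.7}
$$

For $s>0$ and each node with $|\eta_x|>s$, select the largest ancestor of $\{x\}$, possibly $\{x\}$ itself, on which $|\eta|>s/2$. Let $\mathcal Q_s$ be the family selected. The root is never selected, since $\eta$ vanishes on $\partial\Omega$. On the cell immediately above a selected one, $\eta$ has oscillation greater than $s/2$. By (4.2),

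$$
\int_0^\infty2s|\mathcal Q_s|\,ds\le C\sum_{\text{cells }Q}(\operatorname{osc}_Q\eta)^2\le CJ^2\|\eta\|^2.
$$

Apply (4.7) to $\mathcal Q_s$ and integrate against $2s\,ds$ over $(0,1/C_2)$. With sums over the indices $b$ of level $j$, this gives

$$
\sum_bg_b(X_k)\eta(x_b)^2\le12\sum_bg_b(Y)\eta(x_b)^2+CJ^4\Lambda\|\eta\|^2+3C_2^{-2}\sum_{l>i_j}D_l .
$$

Compare $\eta(x_b)$ with the value of $\eta$ at a node attaining the maximum in $g_b(Y)$. Each node belongs to at most three sets $\mathcal N_b$ of one level. Hence the first sum on the right is at most $6W(Y,\eta)+CJ\|\eta\|^2$.

Only $O(J)$ pairs $(j,k)$ occur in (4.5). Summing over them and using (4.6), we find

$$
\mathbb ER\le CJ^5\mathbb EW+CJ^9\Lambda\mathbb E\|\eta\|^2+CJ^7C_2^{-2}(\Delta+|\mathcal A|e^{-\Lambda}).
$$

This is the required estimate when $C''$ is large enough. ∎

### 4.4. Convergence of the V-cycle

**Theorem 4.5.** *In the two-dimensional setting of section 4.1, let $F$ satisfy (2.1) and (4.1). There is $c>0$, depending only on $L$, $\mathcal T_0$, and $m_0$, with the following property. For all obstacles $\alpha_x<\beta_x$, all $T>0$, all $\delta\in(0,1/2]$, and every initial law with $H(u^0)<\infty$, Algorithm 2 satisfies*

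$$
H(u^n)\le\Big(1-\frac{c}{(\log N)^{14}\log(N/\delta)}\Big)^nH(u^0)+\delta .
$$

*The same bound holds if $\pi$-preserving Markov steps, such as presmoothing sweeps, are inserted between cycles.*

*Proof.* Lemmas 4.1–4.4 allow us to apply Theorem 3.1 with $C^*\le CJ^{14}\Lambda$. Choose $\Lambda$ to be a large constant multiple of $\log(N/\delta)$. Then $C^*|\mathcal A|e^{-\Lambda}\le\delta$. Additional $\pi$-preserving steps do not increase $H$. ∎

**Corollary 4.6.** *Under the assumptions of Theorem 4.5 on the mesh, energy, and obstacles, obtain $u^0$ from any point $v\in K$ by one sweep over the finest-level classes. For $\delta\in(0,1/2]$, the law of $u^n$ is within total variation distance $\delta$ of $\pi$ whenever*

$$
n\ge C(\log N)^{14}\log\frac N\delta\,\log\frac{N+\kappa\|v-u\|^2/T}{\delta}.
$$

*Proof.* Let $P$ be the kernel of the preliminary sweep, and compare sweeps started at $v$ and $v'$. Condition on identical values of the coordinates already drawn. The next two conditional laws live on the same box. The gradients of their log-densities differ by at most $C|v-v'|$ in the norm dual to $\|\cdot\|$. For a $1$-strongly log-concave measure, relative entropy is at most half the relative Fisher information [7, 14]. The chain rule thus gives

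$$
\mathrm{KL}(P(v,\cdot)\,|\,P(v',\cdot))\le C|v-v'|^2.
$$

Let $Z\sim\pi$. Convexity of relative entropy yields $H(u^0)\le CN\,\mathbb E\|v-Z\|^2$. The variational inequality for $u$ and integration by parts on the convex set $K$ give

$$
\mathbb E\|Z-u\|^2\le\mathbb E\langle U'(Z),Z-u\rangle\le N.
$$

In the original variables, therefore, $H(u^0)\le CN(N+\kappa\|v-u\|^2/T)$. Apply Theorem 4.5 with $\delta^2$ in place of $\delta$, and then Pinsker's inequality. ∎

## 5. Examples

An update along $\phi_a$ draws a number $s$ with density proportional to $e^{-F(v+s\phi_a)/T}$ on the interval

$$
\max_{x\in\mathcal N_a}\frac{\alpha_x-v_x}{\phi_a(x)}\le s\le\min_{x\in\mathcal N_a}\frac{\beta_x-v_x}{\phi_a(x)}.
$$

This is the interval onto which the deterministic correction is projected in [5, section 5].

For the energy $F(v)=\frac12\int_\Omega|\nabla v|^2-f(v)$ considered there, the draw is a truncated normal variable. Before truncation, its mean is the Gauss–Seidel correction and its variance is $T/\|\phi_a\|^2$. A cycle costs $O(N\log N)$ arithmetic operations and $O(N)$ such draws. Corollary 4.6 thus gives a sampler with nearly linear work, for arbitrary loads and two-sided nodal obstacles.

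For a nonquadratic example, take a dyadic square grid with zero boundary values, divided into right triangles. Let

$$
F(v)=\sum_{x\sim y}\psi(v_x-v_y),\qquad K=\{v\ge0\},
$$

where the sum runs over horizontal and vertical edges, and $\psi\in C^2$ is even with $\kappa\le\psi''\le L\kappa$. This is the Ginzburg–Landau interface above a hard wall, a standard model of entropic repulsion [19]. Here $u=0$. Starting from the flat interface, $O((\log N)^{16})$ cycles suffice to reach total variation distance $1/4$, uniformly in $T$.

We do not claim that the logarithmic exponents are sharp. We make no corresponding claim in three dimensions, where (4.2) loses a power of the mesh size.

## 6. Proof of Theorem 3.1

Constants in this section depend only on $L$ and $C_0$. Consider one cycle, with path $(Y,t)$ and $Y=X_m$. We use three standard facts.

**(T1)** There is a map $\Phi$, the Euclidean gradient of a convex function, with $\Phi(Y)\sim\pi$. It is monotone. At almost every point for the law of $Y$, it has a symmetric positive definite derivative, and the Lebesgue density of $Y$ equals $\pi(\Phi)\det\nabla\Phi$. See [12].

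**(T2)** A measure $\nu$ that is $1$-strongly log-concave for $\|\cdot\|$ can be coupled to any $\mu$ with mean squared distance at most $2\,\mathrm{KL}(\mu|\nu)$ [7, 14]. Optimal couplings can be chosen measurably in a parameter [20, Corollary 5.22].

**(T3)** Let $\Psi$ be injective and approximately differentiable, with nonsingular derivative, on a set carrying a random vector $X$ of finite differential entropy. Then $\mathsf h(\Psi(X))=\mathsf h(X)+\mathbb E\log|\det\nabla\Psi(X)|$ whenever the expectation is defined [1, Lemma 5.5.3].

Put $\xi=\Phi(Y)-Y$. By (T1) and strong convexity,

$$
\begin{aligned}
H(Y)&=\mathbb E\big[\log\det\nabla\Phi+U(Y)-U(\Phi(Y))\big]\\
&\le\mathbb E\big[\log\det\nabla\Phi-\langle U'(Y),\xi\rangle\big]-\tfrac12\mathbb E\|\xi\|^2.
\end{aligned} \tag{6.1}
$$

All terms are integrable because $H(Y)<\infty$. For numbers $B\ge C_0$ and $M\ge2m$ to be fixed later, set

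$$
\gamma=\frac1{128mM},\qquad \varepsilon=\frac{\gamma}{BC_2},\qquad \mathcal E=\mathbb E\|\xi\|^2+m\Delta .
$$

### 6.1. The large part of the displacement

Apply (T2) on each coset in (2.3), and glue the resulting couplings. We obtain a second admissible path $Y_0,\dots,Y_m=Y$, in which $Y_i$ has the law of $X_i$ and $\mathbb E\|Y_i-Y_{i-1}\|^2\le2\Delta_i$. Take it conditionally independent of $t$ given $Y$. By the Cauchy–Schwarz inequality, $\mathbb E\|Y-Y_i\|^2\le2m\Delta$.

Apply Assumption 1 to this second path and $v=\Phi(Y)$. With $r=\sum_iz^i$ and $\eta=\xi-r$, we have

$$
Y+\eta\in K,\qquad|\eta|_\infty\le mM,\qquad
\mathbb E|z|^2\le CC_1m\mathcal E,\qquad \mathbb E\|\eta\|^2\le CC_1m^2\mathcal E. \tag{6.2}
$$

Let $\mathsf s$ denote Shannon entropy. Comparing each $z_a/M$ with the distribution on $\mathbb Z$ proportional to $e^{-\Lambda|k|}$ gives

$$
\bar{\mathsf s}:=\sum_a\mathsf s(z_a)\le4|\mathcal A|e^{-\Lambda}+\Lambda M^{-2}\mathbb E|z|^2. \tag{6.3}
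$$

Let $\theta=m^2\varepsilon\le1$. Then $Y_i+\theta z^i\in K$, and

$$
\mathsf h(Y_i+\theta z^i)\ge\mathsf h(Y_i\mid z^i)\ge\mathsf h(Y_i)-\mathsf s(z^i).
$$

No correction from $V_i$ decreases $H(Y_i)$. Thus (2.2) yields

$$
0\le\theta\,\mathbb E\langle U'(Y_i),z^i\rangle+\tfrac12L\theta^2\mathbb E\|z^i\|^2+\mathsf s(z^i).
$$

Also,

$$
|\langle U'(Y)-U'(Y_i),z^i\rangle|\le\theta\|z^i\|^2+C\theta^{-1}\|Y-Y_i\|^2.
$$

Summing over $i$, we obtain

$$
-\mathbb E\langle U'(Y),r\rangle\le\varepsilon^{-1}(\bar{\mathsf s}+C\Delta)+Cm^2\varepsilon\,\mathbb E|z|^2. \tag{6.4}
$$

### 6.2. The bounded part of the displacement

Write $W=W(Y,\eta)$, and define

$$
\zeta_x=\varepsilon\big(\eta_x-\gamma q_x(Y)\eta_x^2\big).
$$

Each $\zeta_x$ lies between $0$ and $2\varepsilon\eta_x$. Hence $Y+\zeta\in K$. Moreover, $|2\varepsilon\eta|_\infty\le1/C_2$, and (3.1) gives

$$
\|\zeta\|^2\le C\varepsilon^2(\|\eta\|^2+W). \tag{6.5}
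$$

We bound $H(Y)-H(Y+\zeta)$ from both sides. The constants in the next two lemmas are independent of $B$ and $M$.

**Lemma 6.1.** *One has*

$$
H(Y)-H(Y+\zeta)\le C(\Delta+|\mathcal A|e^{-\Lambda})+C\varepsilon^2C_2\mathbb EW+C\varepsilon^2C_2^2\Lambda\mathbb E\|\eta\|^2 .
$$

*Proof.* Let $Z_i(v)$ be the integral of $e^{-U}\mathbf 1_{K_i}$ over $v+V_i$, in the coordinates $(t_a)_{a\in\mathcal A_i}$. Marginals of log-concave functions are log-concave [16], so $\log Z_i$ is concave. Define

$$
p(y,t)=\prod_{i=1}^m\frac{e^{-U(X_{i-1})}\mathbf 1_{K_i}(X_{i-1})}{Z_i(X_{i-1})},
$$

with $p=0$ if a denominator vanishes. Integrating successively over $t^1,\dots,t^m$ shows that $\int p(y,t)\,dt\le1$ for every $y\in V$, including $y\notin K$. For $y$ in the interior of $K$, this is the probability density of the increments of the reversed cycle.

If $\rho_0$ is the density of $X_0$ relative to $\pi$, then that of $Y$ is

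$$
\rho(y)=\int\rho_0(X_0)p(y,t)\,dt.
$$

The conditional density of $t$ given $Y=y$ is $\rho_0(X_0)p(y,t)/\rho(y)$. Write $\mathbb E_y$ for the corresponding expectation and $\Delta(y)$ for its relative entropy with respect to $p(y,\cdot)$. Then $\mathbb E\Delta(Y)=H(X_0)-H(Y)=\Delta$.

Fix the values of $Y=y$ and $z$. This fixes $\zeta$ and $\eta$, and by conditional independence the law of $t$ is the one just described. Take $c$ from Assumption 3(a), with majorant $2\varepsilon\eta$. The maps $t\mapsto t\pm c(t)$ are bi-Lipschitz. On $\{p(y,\cdot)>0\}$, put

$$
\lambda_\pm(t)=\log\frac{p(y\pm\zeta,\ t\pm c(t))\det(I\pm\nabla c(t))}{p(y,t)} .
$$

The deformed paths have states $X_i\pm\sum_{k\le i}c^k$, so their initial state is still $X_0$. Their states with index $i-1$ lie in $K_i$, and almost everywhere in its interior, since every constraint of $K_i$ depends nontrivially on the increments. Thus $\lambda_\pm$ are finite almost everywhere.

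Changing variables gives

$$
\rho(y+\zeta)\ge\rho(y)\,\mathbb E_ye^{\lambda_+},\qquad \int e^{\lambda_-}p(y,t)\,dt\le1 .
$$

By (2.4), the second inequality implies $\mathbb E_y\lambda_-\le\Delta(y)$.

In the sum $\lambda_++\lambda_-$, the normalizing factors $Z_i$ contribute a nonnegative amount by log-concavity. The eigenvalues of $\nabla c$ have modulus at most $1/2$, and their squared moduli sum to at most $|\nabla c|_{HS}^2$. Therefore

$$
\lambda_++\lambda_-\ge-L\sum_i\Big\|\sum_{k<i}c^k\Big\|^2-2|\nabla c|_{HS}^2
\ge-C\big(C_2\|\zeta\|^2+R(y,t,2\varepsilon\eta)\big).
$$

Jensen's inequality now yields

$$
\log\rho(y+\zeta)\ge\log\rho(y)-\Delta(y)-C\big(C_2\|\zeta\|^2+\mathbb E_yR(y,t,2\varepsilon\eta)\big).
$$

Average over $(Y,z)$. We have $\mathbb E\log\rho(Y)=H(Y)$, while (2.4) gives $\mathbb E\log\rho(Y+\zeta)\le H(Y+\zeta)$. Assumption 3(b) and (6.5) complete the proof. ∎

**Lemma 6.2.** *One has*

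$$
\begin{aligned}
H(Y)-H(Y+\zeta)\ge{}&\varepsilon\,\mathbb E\big[\log\det\nabla\Phi-\langle U'(Y),\eta\rangle\big]-\bar{\mathsf s}\\
&+\big(\tfrac12\varepsilon\gamma-C\varepsilon^2\big)\mathbb EW-C\varepsilon\gamma\,\mathbb E\|\eta\|^2 .
\end{aligned}
$$

*Proof.* Condition on $z$. Then $r$ is constant, and $Y+\zeta=\Psi(Y)$, where, with products taken nodewise,

$$
\eta(y)=\Phi(y)-y-r,\qquad \Psi(y)=y+\varepsilon\eta(y)-\varepsilon\gamma q(y)\eta(y)^2 .
$$

We restrict $\Psi$ to the points of $K$ where $|\eta(y)|_\infty\le mM$. They carry the conditional law.

For two such points, let $d=|y-y'+\varepsilon(\eta(y)-\eta(y'))|$. Monotonicity of $\Phi$ gives $|y-y'|\le2d$, and hence $\varepsilon|\eta(y)-\eta(y')|\le3d$. The last term of $\Psi$ changes by at most

$$
\big(12\gamma mM+2C_0\varepsilon\gamma m^2M^2\big)d\le d/2.
$$

Thus $\Psi$ is injective.

To estimate its Jacobian, set

$$
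A=\nabla\Phi-I,\quad \hat A=\varepsilon A(I+\varepsilon A)^{-1},\quad
\Gamma=\operatorname{diag}(2\gamma q_x\eta_x),\quad G=\gamma\operatorname{diag}(\eta_x^2)\nabla q .
$$

Then

$$
\nabla\Psi=(I-\Xi)(I+\varepsilon A),\qquad \Xi=\Gamma\hat A+\varepsilon G(I-\hat A).
$$

The Euclidean operator norms of $\hat A$, $\Gamma$, and $\Xi$ are at most $1$, $1/32$, and $1/2$, respectively. In addition, $|\Gamma|_{HS}^2\le16\gamma^2W$ and $|G|_{HS}^2\le CW$.

For $s>-1$, let $g(s)=\log(1+\varepsilon s)-\varepsilon\log(1+s)$ and $\hat s=\varepsilon s/(1+\varepsilon s)$. With $\tau=\varepsilon+(1-\varepsilon)\hat s\in(0,1)$, direct integration gives

$$
g(s)=\int_\varepsilon^\tau\frac{\sigma-\varepsilon}{\sigma(1-\sigma)}\,d\sigma
\ge\frac{(\tau-\varepsilon)^2}{2\max\{\tau,\varepsilon\}}
\ge\frac{\hat s^2}{8(\varepsilon+|\hat s|)} .
$$

It follows that $\hat s^2\le12g(s)$. Considering separately $|\hat s|\ge\varepsilon$ and $|\hat s|<\varepsilon$, we also get

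$$
|a\hat s|\le\tfrac12g(s)+8\varepsilon a^2\qquad\text{for }|a|\le1/32.
$$

Apply the last inequality with $a=\Gamma_{xx}$ and integrate against the spectral measure of $A$ at the $x$th coordinate vector. Together with $|\hat A|_{HS}^2\le12\operatorname{tr}g(A)$, this yields

$$
\begin{aligned}
|\operatorname{tr}\Gamma\hat A|&\le\tfrac12\operatorname{tr}g(A)+8\varepsilon|\Gamma|_{HS}^2,\\
\varepsilon|\operatorname{tr}G\hat A|&\le\tfrac14\operatorname{tr}g(A)+12\varepsilon^2|G|_{HS}^2,\\
|\Xi|_{HS}^2&\le\tfrac14\operatorname{tr}g(A)+8\varepsilon^2|G|_{HS}^2 .
\end{aligned}
$$

Now $\log\det(I-\Xi)\ge-\operatorname{tr}\Xi-|\Xi|_{HS}^2$, and $\log\det(I+\varepsilon A)=\varepsilon\log\det\nabla\Phi+\operatorname{tr}g(A)$. Hence

$$
\log\det\nabla\Psi\ge\varepsilon\log\det\nabla\Phi-\varepsilon\gamma\sum_x\eta_x^2\partial_xq_x-(128\varepsilon\gamma^2+C\varepsilon^2)W .
$$

Applying (T3) conditionally on $z$ gives

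$$
\mathsf h(Y+\zeta)\ge\mathsf h(Y+\zeta\mid z)\ge\mathsf h(Y)-\bar{\mathsf s}+\mathbb E\log\det\nabla\Psi .
$$

On the other hand,

$$
U(Y+\zeta)-U(Y)\le\varepsilon\langle U'(Y),\eta\rangle-\varepsilon\gamma\sum_x\eta_x^2q_x\partial_xU+\tfrac L2\|\zeta\|^2 .
$$

Insert these estimates in (2.2), and use (3.2) and (6.5). Since $128\gamma\le1/2$ and $\varepsilon\le\gamma$, the assertion follows. ∎

### 6.3. Completion of the proof

Since $\varepsilon C_2=\gamma/B$, we can fix $B$, depending only on $L$ and $C_0$, so that the term $\frac12\varepsilon\gamma\,\mathbb EW$ in Lemma 6.2 absorbs all other multiples of $\mathbb EW$ in the two lemmas. Then

$$
\mathbb E\big[\log\det\nabla\Phi-\langle U'(Y),\eta\rangle\big]
\le C\varepsilon^{-1}\big(\bar{\mathsf s}+\Delta+|\mathcal A|e^{-\Lambda}\big)+C\gamma C_2\Lambda\,\mathbb E\|\eta\|^2 .
$$

Add (6.4), recall that $\xi=\eta+r$, and use (6.1)–(6.3). We obtain

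$$
\begin{aligned}
H(Y)\le{}&C\varepsilon^{-1}(\Delta+|\mathcal A|e^{-\Lambda})-\tfrac12\mathbb E\|\xi\|^2\\
&+CC_1\Big(\frac{m\Lambda}{\varepsilon M^2}+\gamma C_2\Lambda m^2+\varepsilon m^3\Big)\mathcal E .
\end{aligned}
$$

The coefficient of $\mathcal E$ is at most $CC_1C_2m^2\Lambda/M$. Choose $M$ to be a constant multiple of $C_1C_2m^2\Lambda$ large enough to make this coefficient at most $1/2$. The multiple of $\mathbb E\|\xi\|^2$ is then absorbed, leaving

$$
H(Y)\le C\varepsilon^{-1}(\Delta+|\mathcal A|e^{-\Lambda}),\qquad \varepsilon^{-1}\le CC_1C_2^2m^3\Lambda .
$$

This is (3.3). Rearranging it gives

$$
H(u^{n+1})\le\frac{C^*}{1+C^*}\big(H(u^n)+|\mathcal A|e^{-\Lambda}\big),
$$

and iteration proves (3.4). ∎
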